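# Exact Quantifier Levels for Refuting Learning in Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\Pi_k$-text for a set of natural numbers lists the positive $\Pi_k$-sentences that are true of the set. For the language of Presburger arithmetic, Merkle and Stephan found countable axiomatizable classes that are limit-refuting learnable from $\Pi_{k+3}$-texts but not reliably learnable from $\Pi_k$-texts. They conjectured that $k+3$ can be lowered to $k+1$.

We prove the conjecture with classes of computable sets, and we determine how this hierarchy interacts with the one for full arithmetic. For all $1\le a\le p\le\infty$, there is a countable class, axiomatized in the language of Presburger arithmetic, that becomes learnable exactly at level $p$ without multiplication and exactly at level $a$ with it. At these levels, if finite, the class has a computable limit-refuting learner that uses at most two hypotheses. Below them every learner fails, even if it is noncomputable, need not refute anything, and only has to be eventually correct up to finitely many errors. Level $\infty$ means that the entire positive theory does not suffice. The condition $a\le p$ is necessary.

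*Key words:* Inductive inference; Refuting learning; Presburger arithmetic; Positive formulae; Quantifier alternation.

## 1 Introduction

In Gold's model of inductive inference [6], a learner reads a list of the elements of an unknown set and has to converge to a description of it. One may also prescribe what happens on sets that are not learned. A reliable learner in the sense of Minicozzi [15] diverges on them, and a refuting learner in the sense of Mukouchi and Arikawa [16] rejects them after finite time. Merkle and Stephan [14] studied the intermediate notion of a limit-refuting learner, which rejects them in the limit.

From ordinary texts, all three kinds of learners identify only finite sets. Merkle and Stephan therefore supplied the learner with the true positive $\Pi_k$-sentences of a first-order language, and asked how large $k$ must be for the countable classes axiomatizable in that language. Their answers include the following.

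(a) With successor and order, $\Pi_2$-texts always suffice for limit-refuting learning [14, Theorem 6.3].

(b) In full arithmetic, for every $k$ some such class is limit-refuting learnable from $\Pi_{k+1}$-texts but not from $\Pi_k$-texts [14, Theorem 8.2].

(c) In Presburger arithmetic, for every $k$ some such class is limit-refuting learnable from $\Pi_{k+3}$-texts but not reliably learnable from $\Pi_k$-texts [14, Corollary 8.3]. For odd $k$ their proof gives $k+2$.

They conjectured that (c) holds with $k+1$ [14, Remark 8.4]. We know of no later improvement of (b) or (c). Related models include learning with restricted logical languages [13], learning by first-order queries [5], and learning algebraic structures from text [1].

Our main result, Theorem 5.1, proves the conjecture and goes beyond it in four respects.

- The negative side holds for all learners. Reliability, computability and syntactic convergence play no role in it.
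- The Presburger hierarchy is strict at every level already for classes of computable sets. In full arithmetic, by contrast, all computable sets are reliably learnable from $\Pi_1$-texts [14, Theorem 8.1].
- The levels of one class in the two languages can be prescribed independently, except that multiplication cannot raise the level. In particular, a single class witnesses both (b) and the conjecture.
- Some countable Presburger-axiomatizable classes cannot be learned from all true positive sentences of arithmetic together.

The central construction is a computable set in which multiplication is hidden from positive sentences with $k$ quantifier blocks and available to those with $k+1$. It draws on several known ideas. Putnam [18] defined multiplication from addition and the squares, and Presburger arithmetic with a free predicate is studied in [7,8,21]. The reduction of addition to order over a sparse set goes back to Semenov [20]; see also the collapse theorems of Schweikardt [19] and of Krebs and Sreejith [10]. We prove a version that preserves alternations, using test points as in Cooper's quantifier elimination [4]. Our word games are those used for the dot-depth hierarchy [3,17,22]. Delaying information by a prescribed number of quantifiers is in the spirit of Marker's extensions [11]. The final diagonalization adapts the interval halving of [14, Theorem 8.1] to cuts in a computable order, which are familiar from Jockusch's work on positive reducibility [9].

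**Notation.** Sets are subsets of $\mathbb N$, and classes are collections of sets. We write $X\oplus Y=\{2n:n\in X\}\cup\{2n+1:n\in Y\}$ and call $X$ the *even part* of $X\oplus Y$. The $j$th Turing jump of the empty set is $\emptyset^{(j)}$. We put $\infty-1=\infty$.

## 2 Learning in a Logical Setting

We use the framework of [14]. The language $\mathcal P$ has equality, numerals, successor, $<$, $+$ and a unary predicate $\mathrm P$. The language $\mathcal A$ also has multiplication. The structure $\mathbf M(X)$ is $\mathbb N$ with the usual operations and with $\mathrm P$ interpreted as $X$. We write $\varphi[X]$ for the truth value of $\varphi$ in $\mathbf M(X)$. A class is *$\mathcal L$-axiomatizable* if it equals $\{X:\varphi[X]\}$ for one $\mathcal L$-sentence $\varphi$.

A formula is *positive* if its only connectives are $\wedge$ and $\vee$. Positive formulae are monotone in the interpretation of $\mathrm P$. Negated equations and inequalities can be rewritten positively, so we allow them. A $\Pi_k$-formula is a prenex formula with $k$ alternating quantifier blocks, the first one universal; $\Sigma_k$ is dual. We tacitly pass to prenex forms and add dummy quantifiers. Every formula counts as $\Pi_\infty$ and as $\Sigma_\infty$.

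**Definition 2.1.** A *$\Pi_k$-$\mathcal L$-text* for $X$ is a sequence that lists, possibly with pauses, exactly the positive $\Pi_k$-$\mathcal L$-sentences true in $\mathbf M(X)$.

A *learner* computably maps finite initial parts of texts to indices or to the refutation symbol ?. It *learns* $X$ if it converges to an index for $X$ on every text for $X$. It is *reliable* if it diverges on all texts for sets it does not learn, and *limit-refuting* if it converges to ? on all such texts. A class is *sharply limit-refuting learnable* if it consists of exactly the sets learned by some limit-refuting learner.

Limit-refuting learnable classes are reliably learnable [14, Remark 3.2]. For our negative results we use a much weaker criterion, which does not depend on an indexing.

**Definition 2.2.** A class is *weakly learnable* from a given kind of text if there is a function, not necessarily computable, from finite sequences to sets with the following property. On every text for a member $X$ of the class, almost all its values differ only finitely from $X$.

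For $1\le\ell<\infty$, a class has *$\mathcal L$-level $\ell$* if

- it is sharply limit-refuting learnable from $\Pi_\ell$-$\mathcal L$-texts by a learner that outputs at most two distinct indices on each text, and
- it is not weakly learnable from $\Pi_{\ell-1}$-$\mathcal L$-texts.

It has *$\mathcal L$-level $\infty$* if it is not weakly learnable from $\Pi_\infty$-$\mathcal L$-texts.

We call a $\mathcal P$-formula without $\mathrm P$ a *Presburger formula*. The following classical results are used without proof.

**Fact 2.3.**

(a) (Presburger) Every Presburger formula is effectively equivalent to a Boolean combination of linear inequalities and linear congruences. Truth of Presburger sentences is decidable.

(b) (Matiyasevich [12]) Every recursively enumerable relation is Diophantine. Hence for $j\ge1$, every $\Pi^0_j$-relation is defined by a positive $\Pi_j$-$\mathcal A$-formula without $\mathrm P$.

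(c) (Post) Every $\Pi^0_j$-relation is $\emptyset^{(j)}$-computable, and every $\emptyset^{(j)}$-computable relation is $\Pi^0_{j+1}$.

(d) (Tarski) The set of codes of true sentences of first-order arithmetic is the only set satisfying a certain $\mathcal A$-sentence, which states the inductive clauses for truth.

## 3 From Presburger Sentences to Words

Words are finite or of length $\omega$, over a finite alphabet. A *word formula* is a first-order formula about the positions $0,1,\dots$ of a word $w$. Its atoms are $i<j$, $i=j$, $j=i+1$ and $w(i)=\gamma$, where $i,j$ are variables or numerical constants and $\gamma$ is a letter.

Let $s_0=0$ and $s_i=i!$ for $i\ge1$. The intervals $I_i=[s_i,s_{i+1})$ partition $\mathbb N$. Fix $m\ge1$. For an infinite word $w$ whose letters are subsets of $\{0,\dots,m-1\}$, let
$$D(w)=\{mx+e:\ x\in I_i\text{ and }e\in w(i)\text{ for some }i\}.$$

**Lemma 3.1.** *Let $d\ge1$. From a $\Sigma_d$-$\mathcal P$-sentence $\varphi$ one can compute a $\Sigma_d$ word sentence $\varphi^*$ such that, for every $w$, the sentence $\varphi$ is true in $\mathbf M(D(w))$ iff $\varphi^*$ is true in $w$. The same holds for $\Pi_d$.*

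*Proof.* We pass through formulae with both number variables and position variables. Their atoms are letter tests $w(i)=\gamma$ and arbitrary Presburger formulae in the number variables and the quantities $s_i,s_{i+1}$, where $i$ ranges over the position variables.

*Removing the predicate.* The atom $\mathrm Pt$ says that the unique $i$ with $ms_i\le t<ms_{i+1}$ satisfies $(t\bmod m)\in w(i)$. This can be written with one existential position quantifier, and also with one universal position quantifier. The same holds for $\neg\mathrm Pt$. Choose the form that matches the last quantifier block of $\varphi$. We obtain a prenex sentence with the same block pattern, in which all number quantifiers precede all position quantifiers.

*Removing the number quantifiers.* We work from the inside out. By duality it suffices to treat $\exists x\,\Psi(x,\vec z)$, where $\vec z$ consists of number variables and $\Psi$ has only position quantifiers. By Fact 2.3(a), we may assume that the arithmetical atoms of $\Psi$ are linear inequalities and congruences. Let $M\ge1$ be a common multiple of the moduli.

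Suppose that $x$ is the least witness and $x\ge M$. Then $\Psi(x-M,\vec z)$ is false. So for some assignment to the position variables, some atom has different truth values at $x-M$ and at $x$. This atom must be an inequality. When its other arguments are fixed, an inequality changes its truth value at most once as $x$ grows. Hence at most $M$ numbers $x$ have this property for the given inequality and assignment.

For $1\le e\le M$, the $e$th such number, with default value $0$, is a Presburger-definable function of the other arguments. Let $f_1,\dots,f_h$ list these functions for all the inequalities, together with the constants $0,\dots,M-1$. With a fresh copy $\vec\jmath$ of the position variables,
$$\exists x\,\Psi(x,\vec z)\iff\exists\vec\jmath\ \bigvee_{g=1}^h\Psi\bigl(f_g(\vec z,s_{\vec\jmath},s_{\vec\jmath+1}),\vec z\bigr).$$
We have just shown the forward implication, and the converse is trivial. Substituting a definable function into a Presburger formula gives a Presburger formula, which again counts as an atom. A disjunction of formulae with one block pattern has a prenex form with that pattern. Thus $\exists x$ has been replaced by existential position quantifiers without a new alternation.

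*Removing the arithmetic.* After one more use of Fact 2.3(a), the arithmetical atoms are linear inequalities and congruences in quantities $s_i,s_{i+1}$. Choose $c\ge2$ larger than all moduli and larger, for each inequality, than the sum of the absolute values of its coefficients and its constant term.

Terms $s_i$ with $i\ge c$ vanish in the congruences. In an inequality, collect the terms with equal subscripts. If a subscript $i\ge c$ has a nonzero collected coefficient, then the largest such subscript determines the sign, because $s_i=i\,s_{i-1}$. Otherwise only subscripts below $c$ matter. So the truth value of each atom is effectively determined by the order type of its subscripts and by which of them equal $0,\dots,c-1$. These conditions are quantifier-free word formulae. ∎

We next record the facts about word games that we need. They are standard in substance [17,22], and we prove them in the form used here.

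**Definition 3.2.** Fix $q\ge1$. For words $u,v$ that are both finite or both infinite, let $u\preceq_0v$ mean that both are empty or both are nonempty. Let $u\preceq_{d+1}v$ mean that for every factorization
$$u=u_0\gamma_1u_1\cdots\gamma_ru_r$$
with $0\le r\le q$ displayed letters, there is a factorization $v=v_0\gamma_1v_1\cdots\gamma_rv_r$ with $v_i\preceq_du_i$ for all $i$. Write $u\equiv_dv$ if $u\preceq_dv$ and $v\preceq_du$. Put $K_0=1$ and $K_{d+1}=(q+1)(K_d+1)$.

**Lemma 3.3.**

(a) *The relation $\preceq_d$ is reflexive and transitive, and $u\preceq_{d+1}v$ implies $u\equiv_dv$.*

(b) *The relation $\preceq_d$ is preserved under finite and infinite concatenation.*

(c) *If $u$ is finite and $n,n'\ge K_d$, then $u^n\equiv_du^{n'}$.*

(d) *If $u,v$ are finite, $v\preceq_du$ and $N\ge K_{d+1}$, then $u^{2N+1}\preceq_{d+1}u^Nvu^N$.*

(e) *Let $\psi$ be a $\Sigma_d$ or $\Pi_d$ word sentence with at most $q$ quantifiers, whose constants are smaller than the length of the finite word $z$. If $u\equiv_dv$, then $\psi$ has the same truth value in $zu$ and $zv$.*

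*Proof.* (a) Reflexivity and transitivity follow by induction. Suppose $u\preceq_{d+1}v$. Taking $r=0$ gives $v\preceq_du$. For $d=0$ this also gives $u\preceq_dv$ by symmetry. For $d>0$, we get $u\preceq_dv$ by applying the induction hypothesis to the factors.

(b) The case $d=0$ is clear. For the step, a factorization of a product displays at most $q$ letters in each component. Answer in each component separately. The factors between displayed letters are then products of correspondingly related pieces, and the induction hypothesis applies.

(c) The case $d=0$ is clear, and we may assume that $u$ is nonempty. Let $n,n'\ge K_{d+1}$. A factorization of $u^n$ displays letters in at most $q$ copies of $u$. The other copies form at most $q+1$ runs, and at least one run is *long*, meaning that it has at least $K_d$ copies.

Shorten all long runs to $K_d$ copies. At most $q+(q+1)K_d\le n'$ copies remain in total. Now stretch one long run until there are $n'$ copies in total. This yields a factorization of $u^{n'}$. By (b) and induction, corresponding factors are $\equiv_d$.

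(d) Use the same procedure with $n=n'=2N+1$. At most $q+qK_d\le N$ copies lie outside the stretched run, so this run contains the middle copy. Replace that copy by $v$. By (a), (b) and (c), each new factor is $\preceq_d$ the corresponding old one.

(e) We prove a more general assertion by induction on $d$. Suppose that
$$w=u_0\gamma_1u_1\cdots\gamma_ru_r,\qquad w'=v_0\gamma_1v_1\cdots\gamma_rv_r,$$
where $r$ is arbitrary, all $u_i\preceq_dv_i$, and constants denote corresponding displayed positions. Then every $\Sigma_d$-formula with at most $q$ quantifiers that holds in $w$ at displayed positions holds in $w'$ at the corresponding ones.

For $d=0$, the displayed positions have the same letters, order and adjacency in both words. For the step, consider $\exists\vec\imath\,\theta$ with $\theta$ in $\Pi_{d-1}$. Display its witnesses in $w$, and answer in each $v_i$ according to Definition 3.2. The new factors of $w'$ are $\preceq_{d-1}$ those of $w$. If $\neg\theta$ held in $w'$ at the answering positions, it would hold in $w$ by induction. So $\theta$ holds in $w'$.

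To obtain (e), display all letters of $z$ and apply the assertion in both directions. ∎

## 4 Hiding Multiplication From Positive Sentences

Putnam's definition of squaring has to say that two squares are consecutive, which costs a universal quantifier. A sparse table of squares avoids this cost.

**Lemma 4.1.** *Suppose that $n^2+n+2<u_n$ and $4u_n\le u_{n+1}$ for all $n$. Let*
$$Q_n=\{u_n,\ u_n+n+1,\ u_n+n^2+n+2\},\qquad Q=\bigcup_nQ_n.$$
*Then every recursively enumerable relation is defined by an existentially quantified conjunction of linear equations, linear inequalities and atoms $t\in Q$ with linear terms $t$.*

*Proof.* We have
$$y=x^2\iff\exists u\,[\,x+y+2<u\ \wedge\ u\in Q\ \wedge\ u+x+1\in Q\ \wedge\ u+x+y+2\in Q\,].$$
For the forward implication take $u=u_x$. Conversely, let $u\in Q_n$. The three listed elements of $Q$ are strictly increasing and smaller than $2u<4u_n\le u_{n+1}$. They are therefore the three elements of $Q_n$, so $x=n$ and $y=n^2$.

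Now $z=xy$ is equivalent to $(x+y)^2=x^2+y^2+2z$. Apply Fact 2.3(b), introducing existentially quantified variables for intermediate values. ∎

**Theorem 4.2.** *For every $k\in\mathbb N\cup\{\infty\}$ there is a computable set $E$ with the following properties.*

(a) *Truth in $\mathbf M(E)$ is decidable for positive $\Sigma_k$- and $\Pi_k$-$\mathcal P$-sentences.*

(b) *Multiplication is defined in $\mathbf M(E)$ by a $\mathcal P$-formula.*

(c) *If $k$ is finite, then in $\mathbf M(E)$ every recursively enumerable relation is defined by a positive $\Sigma_{k+1}$-$\mathcal P$-formula, and its complement by a positive $\Pi_{k+1}$-$\mathcal P$-formula.*

*Proof.* For $k=0$, take $u_n=4^{n+1}$ in Lemma 4.1 and let $E=Q\oplus(\mathbb N\setminus Q)$. From now on let $k\ge1$.

We shall put each $Q_n$ at the border between a full region and an empty region. A positive sentence of level $k$ will be unable to notice a small shift of all sufficiently late borders. Monotonicity then prevents it from reading what is stored there.

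**The words.** Suppose first that $k$ is finite. Let the alphabet $\Gamma$ consist of two letters $U_0,V_0$, a blank $\square$, and brackets $[_d$ and $]_d$ for $1\le d\le k+1$. For a parameter $N\ge1$ and $0\le d\le k$, define
$$U_{d+1}=[_{d+1}\ U_d^N\,V_d\,U_d^N\ ]_{d+1},\qquad V_{d+1}=[_{d+1}\ U_d^{2N+1}\ ]_{d+1}.$$
Put $U=U_{k+1}$ and $V=V_{k+1}$. If $k=\infty$, let $\Gamma=\{U_0,\square\}$ and $U=V=U_0$.

Add two symbols $\mathsf{yes}$ and $\mathsf{no}$, and identify $\Gamma\cup\{\mathsf{yes},\mathsf{no}\}$ with $\{0,\dots,m-1\}$. We identify $\gamma\in\Gamma$ with the letter $\{\gamma\}$ and write $\widehat\gamma=\{\gamma,\mathsf{yes},\mathsf{no}\}$. The hat is applied to words letter by letter. With $U,V$ formed from the parameter $N$, define the *cells*
$$c^-(N)=\widehat V^{\,N}\,U\,V^N,\qquad c^+(N)=\widehat V^{\,N}\,\widehat U\,V^N.$$

*Claim 1.* Fix $q\ge1$. Let $d=k$ if $k$ is finite, and let $d$ be arbitrary otherwise. Then all words $c^-(N)$ and $c^+(N)$ with $N\ge K_{d+1}$ are $\equiv_d$ to one another.

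For finite $k$, induction with Lemma 3.3(b),(d) gives $V_e\preceq_eU_e$ for $e\le k+1$. Hence $U\equiv_dV$ by Lemma 3.3(a). Induction on $e$ with Lemma 3.3(b),(c) also shows that the $\equiv_d$-classes of $U_e$ and $V_e$ do not depend on $N\ge K_{d+1}$. For $k=\infty$, the words $U,V$ are equal and independent of $N$.

Adding hats merely renames letters. Thus in both cases
$$c^-(N)\equiv_d\widehat V^{\,N}V^{N+1},\qquad c^+(N)\equiv_d\widehat V^{\,N+1}V^N,$$
and Lemma 3.3(b),(c) proves the claim.

**The construction.** We choose numbers $N_0<N_1<\cdots$ below. They determine the word
$$w=\square^{N_0}\,c^-(N_0)\,\square^{N_1}\,c^-(N_1)\cdots.$$
Let $H$ be the union of the $I_i$ for which position $i$ lies in the central factor $U$ of a cell. Let $u_n=s_i$, where $i$ is the first position of the central factor of $c^-(N_n)$, and form $Q$ as in Lemma 4.1.

We will have $N_n>n^2+n+4$. Since $i\ge N_n$, this ensures the hypotheses of Lemma 4.1, as well as $Q_n\subseteq I_i\subseteq H$. Put
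$$E=D(w)\ \cup\ \{mx+\mathsf{yes}:x\in Q\}\ \cup\ \{mx+\mathsf{no}:x\in H\setminus Q\}.$$

Let $\varphi_0,\varphi_1,\dots$ effectively enumerate the sentences in (a). At stage $n$, the numbers $N_0,\dots,N_{n-1}$ are known. They determine a prefix of $w$ of some length $\ell_n$, ending with the last cell built so far; initially $\ell_0=0$. They also determine $E$ below $b_n=ms_{\ell_n}$.

Obtain $\varphi_n'$ from $\varphi_n$ by replacing each $\mathrm Pt$ with the quantifier-free formula
$$t\in E\cap[0,b_n)\ \vee\ (t\ge b_n\wedge\mathrm Pt).$$
Compute $\psi_n=(\varphi'_n)^*$ by Lemma 3.1. It is a $\Sigma_d$ or $\Pi_d$ word sentence for some $d$, with $d=k$ if $k$ is finite. Let $q\ge1$ bound its number of quantifiers. Take for $N_n$ the least number that exceeds all previous $N_j$, the number $n^2+n+4$, all constants in $\psi_n$, and the number $K_{d+1}$ belonging to $q$.

This construction is effective, so $E$ is computable.

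**Verification of (a).** Fix $n$, with $d$ and $q$ as at stage $n$. Let $z$ be the prefix of $w$ that precedes the cell $c^-(N_n)$. It ends in $\square^{N_n}$, so it is longer than every constant in $\psi_n$. Let
$$v^\pm=c^\pm(N_n)\,\square^{N_{n+1}}\,c^\pm(N_{n+1})\,\square^{N_{n+2}}\cdots.$$
Let $E^\pm$ agree with $E$ below $b_n$ and with $D(zv^\pm)$ elsewhere. Then
$$E^-\subseteq E\subseteq E^+,$$
and $\varphi_n[E^\pm]$ is the truth value of $\psi_n$ in $zv^\pm$.

By Claim 1 and Lemma 3.3(b),(c), both $v^-$ and $v^+$ are $\equiv_d$ to $v=(c^-(N_n)\,\square^{N_n})^\omega$. By Lemma 3.3(e), both $\varphi_n[E^-]$ and $\varphi_n[E^+]$ equal the truth value of $\psi_n$ in $zv$. Since $\varphi_n$ is positive, $\varphi_n[E]$ has this value too.

The word $zv$ is ultimately periodic, and a description of it can be computed from $n$. Its letter tests are therefore effectively Presburger-definable. Fact 2.3(a) now decides $\varphi_n[E]$.

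**Verification of (b).** Put $T_e=\{x:mx+e\in E\}$. Outside $H$, the sets $T_{\mathsf{yes}}$ and $T_{\mathsf{no}}$ agree. Inside $H$, they are $Q$ and $H\setminus Q$. Hence
$$Q=T_{\mathsf{yes}}\setminus T_{\mathsf{no}}=H\cap T_{\mathsf{yes}},\qquad\mathbb N\setminus Q=(\mathbb N\setminus H)\cup T_{\mathsf{no}}.\tag{1}$$
The first equation and Lemma 4.1 give (b).

**Verification of (c).** Let $k$ be finite. The sets $T_\gamma$ with $\gamma\in\Gamma$ partition $\mathbb N$. Say that $x$ *carries* $\gamma$ if $x\in T_\gamma$. This condition is an atom, and its negation is the disjunction of the conditions for the other letters of $\Gamma$. So both are positive and quantifier-free.

A *$d$-piece* is a factor of $w$ that runs from a bracket $[_d$ to the next bracket $]_d$. Ignoring hats, it is a word $U_d$ or $V_d$. Let $\pi_d(l,r)$ be the $\Pi_1$-formula saying that

- $l<r$, the number $l$ carries $[_d$, and $r$ carries $]_d$;
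- there are no $y,y'$ with $l<y<y'<r$ such that $y$ carries $]_d$ and $y'$ carries $[_d$.

It holds exactly when $l$ and $r$ lie in the intervals $I_i$ of the opening and the closing bracket of one $d$-piece. Define
$$\begin{aligned}
\sigma_1(l,r)&:\quad\exists x\,[\,l<x<r\ \wedge\ x\text{ carries }V_0\,],\\
\sigma_{d+1}(l,r)&:\quad\exists l',r'\,[\,l<l'\ \wedge\ r'<r\ \wedge\ \pi_d(l',r')\ \wedge\ \neg\sigma_d(l',r')\,].
\end{aligned}$$
The word $U_{d+1}$ has a constituent $V_d$, whereas $V_{d+1}$ has none. By induction, $\sigma_d$ is a $\Sigma_d$-formula, and whenever $\pi_d(l,r)$ holds, $\sigma_d(l,r)$ says that the piece is a word $U_d$. Therefore
$$x\in H\iff\exists l,r\,[\,l\le x\le r\ \wedge\ \pi_{k+1}(l,r)\ \wedge\ \sigma_{k+1}(l,r)\,].$$

As $k\ge1$, this is a $\Sigma_{k+1}$-formula. It uses $\mathrm P$ only to test which letters are carried, so both it and its negation can be written positively. By (1), the set $Q$ has a positive $\Sigma_{k+1}$-definition and its complement has a positive $\Pi_{k+1}$-definition. Substituting the former into the formulae of Lemma 4.1, and the latter into their negations, proves (c). ∎

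**Corollary 4.3.** *Let $k,j\in\mathbb N$, and let $E$ be the set of Theorem 4.2 for $k$.*

(a) *Truth in $\mathbf M(E)$ of positive $\Pi_{k+j}$-$\mathcal P$-sentences is $\emptyset^{(j)}$-computable.*

(b) *Every $\Pi^0_{j+1}$-relation is defined in $\mathbf M(E)$ by a positive $\Pi_{k+j+1}$-$\mathcal P$-formula.*

*Proof.* For (a), remove the first $j$ blocks. The numerical instances of the remaining formula are uniformly decidable by Theorem 4.2(a), so truth of the sentence is uniformly a $\Pi^0_j$-question.

For (b), write the relation as $j$ alternating blocks, beginning universally, followed by a $\Sigma^0_1$-relation if $j$ is odd and a $\Pi^0_1$-relation if $j$ is even. Apply Theorem 4.2(c) to the inner relation. ∎

## 5 Learning $\mathcal P$-Axiomatizable Classes From $\Pi_k$-Texts

**Theorem 5.1.** *For all $1\le a\le p\le\infty$ there is a countable $\mathcal P$-axiomatizable class with $\mathcal A$-level $a$ and $\mathcal P$-level $p$.*

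*If $a$ is finite, the members of the class are uniformly $\emptyset^{(a-1)}$-computable. The learners can use as indices either decision programs with this oracle or $\mathcal P$-sentences that are true of exactly one set.*

Sentences of the last kind are both coinciding indices and subset indices in the sense of [14, Remark 4.4].

*Proof.* Let $k=p-a$ if $p$ is finite, and $k=\infty$ otherwise. Take $E$ from Theorem 4.2. Let $Z=\emptyset^{(a-1)}$ if $a$ is finite, and let $Z$ be the set of codes of true sentences of arithmetic otherwise. Let $\varphi_0,\varphi_1,\dots$ effectively list the positive $\Pi_{a-1}$-$\mathcal A$-sentences together with the positive $\Pi_{p-1}$-$\mathcal P$-sentences.

For $n=\sum_ib_i2^i$ with binary digits $b_i$, put $\rho(n)=\sum_ib_i2^{-i-1}$. This is a bijection from $\mathbb N$ onto the dyadic rationals in $[0,1)$. For a real $\beta\in[0,1]$ let
$$B_\beta=E\oplus\{n:\rho(n)<\beta\}.$$
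These sets increase with $\beta$, and $B_{\beta'}\setminus B_\beta$ is infinite whenever $\beta<\beta'$.

*Claim 1.* Given $s$ and a dyadic rational $\beta$, the oracle $Z$ decides $\varphi_s[B_\beta]$.

The set $B_\beta$ is computable uniformly in $\beta$. This settles the claim for the $\Pi_{a-1}$-$\mathcal A$-sentences, by Fact 2.3(c) for finite $a$ and by the choice of $Z$ otherwise. It also settles the claim for quantifier-free sentences.

It remains to treat the $\mathcal P$-sentences when $p>1$. If $\beta$ has denominator $2^h$, then $\rho(n)<\beta$ depends only on $n\bmod2^h$. Let $R$ be the set of residues for which it holds. Then $t\in B_\beta$ is expressed in $\mathbf M(E)$ by each of the positive formulae
$$\exists y\,\Bigl[(t=2y\wedge\mathrm Py)\vee\bigvee_{e\in R}t=2(2^hy+e)+1\Bigr],$$
$$\forall y\,\Bigl[(t\ne2y\vee\mathrm Py)\wedge\bigwedge_{e<2^h,\ e\notin R}t\ne2(2^hy+e)+1\Bigr].$$
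Substitute for $\mathrm Pt$ the one that matches the last block of $\varphi_s$. The result is a positive $\Pi_{p-1}$-$\mathcal P$-sentence about $E$. For finite $p$, we have $p-1=k+(a-1)$, and Corollary 4.3(a) applies. For $p=\infty$, use Theorem 4.2(a).

**The class.** Let $\alpha_0=0$. Given $\alpha_s$, put $\beta_s=\alpha_s+4\cdot8^{-s-1}$ and
$$\alpha_{s+1}=\alpha_s+d_s\,8^{-s-1},\qquad d_s=\begin{cases}5+Z(s)&\text{if }\varphi_s[B_{\beta_s}]\text{ is true},\\1+Z(s)&\text{otherwise},\end{cases}$$
where $Z(s)\in\{0,1\}$ is the characteristic function of $Z$.

The limit $\alpha$ of this strictly increasing sequence has the octal digits $d_s\in\{1,2,5,6\}$. In particular, $\alpha$ is not dyadic. By Claim 1 its digits are $Z$-computable, and hence so is $B_\alpha$. Define
$$A_0=B_\alpha,\qquad A_i=B_\alpha\setminus(B_{\alpha_i}\setminus B_{\alpha_{i-1}})\quad(i\ge1),\qquad\mathcal C=\{A_i:i\in\mathbb N\}.$$
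The $A_i$ are uniformly $Z$-computable, and all have even part $E$. The differences $A_0\setminus A_i$ for $i\ge1$ are infinite and pairwise disjoint. So $A_1,A_2,\dots$ are pairwise incomparable proper subsets of $A_0$.

*Claim 2.* If $\varphi_s[A_0]$ is true, then $\varphi_s[A_i]$ is true for all $i\ge s+2$.

If $\varphi_s[B_{\beta_s}]$ were false, we would have $d_s\le2$ and $\alpha<\beta_s$. Then $\varphi_s[A_0]$ would be false by monotonicity. So $\varphi_s[B_{\beta_s}]$ is true, and $\beta_s<\alpha_{s+1}$. For $i\ge s+2$ we get $B_{\beta_s}\subseteq B_{\alpha_{i-1}}\subseteq A_i$, and monotonicity proves the claim.

**Non-learnability.** Consider either $\Pi_{a-1}$-$\mathcal A$-texts or $\Pi_{p-1}$-$\mathcal P$-texts, and suppose that a function $M$ weakly learns $\mathcal C$ from them. We use the locking sequence argument of Blum and Blum [2].

Call a finite sequence *admissible* if it is an initial part of a text for $A_0$. There is an admissible $\tau$ such that $M$ outputs a finite variant of $A_0$ on every admissible extension of $\tau$. Otherwise we could alternately extend to force some other output and append the next true sentence. This would produce a text for $A_0$ on which $M$ fails.

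By Claim 2, the finitely many sentences in $\tau$ are all true of some $A_i$ with $i\ge1$. Extend $\tau$ to a text for $A_i$. Since $A_i\subseteq A_0$ and the sentences are positive, all initial parts of this text are admissible. Hence almost all outputs of $M$ on it are finite variants of $A_0$. None of these is a finite variant of $A_i$, a contradiction.

**Axiomatizability.** For every $i$, the values $\rho(n)$ with $2n+1\in A_i$ have supremum $\alpha$. Since $\alpha$ is not dyadic,
$$\lfloor8^{s+1}\alpha\rfloor=\max\{\lfloor8^{s+1}\rho(n)\rfloor:2n+1\in A_i\}.$$
This number is even iff $d_s$ is even, that is, iff $s\in Z$. So a single $\mathcal A$-formula $\zeta(s)$ defines $Z$ in every $\mathbf M(A_i)$.

The class $\{Z\}$ is $\mathcal A$-axiomatizable. For finite $a$ this holds because $Z$ is arithmetical, and for $a=\infty$ it is Fact 2.3(d). Fix an oracle machine that decides $x\in A_i$ with oracle $Z$. Let the $\mathcal A$-formula $\chi(i)$ say:

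> The set defined by $\zeta$ satisfies the axiom for $\{Z\}$, and for every $x$, $\mathrm Px$ holds iff the machine accepts $(i,x)$ with this set as its oracle.

Then $\chi(i)$ holds in $\mathbf M(X)$ iff $X=A_i$.

Take the formula of Theorem 4.2(b) and replace $\mathrm Pt$ by $\mathrm P(2t)$. The resulting $\mathcal P$-formula $\mu$ defines multiplication in every $\mathbf M(A_i)$. Let $\chi'(i)$ say that $\mu$ is the graph of a total function $f$ with $f(x,0)=0$ and $f(x,y+1)=f(x,y)+x$, and that $\chi(i)$ holds with multiplication expressed by $\mu$.

In every $\mathbf M(X)$, the recursion equations force $f$ to be multiplication. So the $\mathcal P$-formula $\chi'(i)$ holds in $\mathbf M(X)$ iff $X=A_i$, and $\exists i\,\chi'(i)$ axiomatizes $\mathcal C$. Moreover, both kinds of index for $A_i$ mentioned in the theorem can be computed from $i$.

**The learners.** Let $(\mathcal L,\ell)$ be $(\mathcal A,a)$ or $(\mathcal P,p)$, and assume that $\ell$ is finite. Then $a$ is finite, and the relation $x\notin A_i$ is $\Pi^0_a$.

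For $\mathcal L=\mathcal A$, define this relation by a positive $\Pi_a$-formula $\nu(i,x)$ without $\mathrm P$, using Fact 2.3(b). For $\mathcal L=\mathcal P$, take its positive $\Pi_p$-definition from Corollary 4.3(b) with $j=a-1$, and obtain $\nu(i,x)$ by replacing $\mathrm Pt$ with $\mathrm P(2t)$. In both cases the following hold in $\mathbf M(X)$, the second by monotonicity.

(I) If the even part of $X$ is $E$, then $\nu(i,x)$ is equivalent to $x\notin A_i$.

(II) If the even part of $X$ is contained in $E$, then $\nu(i,x)$ implies $x\notin A_i$.

**Algorithm.** Call $i$ *confirmed* once the data contains
$$\forall x\,[\nu(\overline i,x)\vee\mathrm Px].$$
Call $i$ *cancelled* once the data contains $\nu(\overline i,\overline n)\wedge\mathrm P\overline n$ for some $n$.

- If the data contains $\mathrm P\overline{2n}$ for some $n\notin E$, or if no number is confirmed, output ?.
- Otherwise, the *candidate* is $0$ if $0$ is confirmed, and is the number confirmed first if not. Output ? if the candidate is cancelled, and an index for the corresponding set $A_i$ otherwise.

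**Verification.** The sentences used are positive $\Pi_\ell$-$\mathcal L$-sentences and $E$ is computable, so this is a computable learner for $\Pi_\ell$-$\mathcal L$-texts. The candidate changes at most once, so at most two indices are output. Consider a text for an arbitrary set $X$.

If the even part of $X$ is not contained in $E$, then $X\notin\mathcal C$ and the learner converges to ?. If it is a proper subset of $E$, then again $X\notin\mathcal C$. In this case no $i$ is ever confirmed, since by (II) confirmation would imply $A_i\subseteq X$. So the learner always outputs ?.

Now suppose that the even part of $X$ is $E$. By (I), the number $i$ is eventually confirmed iff $A_i\subseteq X$, and eventually cancelled iff $X\not\subseteq A_i$. If $X=A_0$, the final candidate is $0$. If $X=A_i$ with $i\ge1$, then $i$ is the only number ever confirmed. In both cases the final candidate is never cancelled, and $X$ is learned.

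If $X\notin\mathcal C$, then either there is never a candidate, or the final candidate $i$ satisfies $A_i\subsetneq X$ and is eventually cancelled. So the learner converges to ?. ∎

The case $a=1$ gives the conjecture of Merkle and Stephan with ordinary programs as indices.

**Corollary 5.2.** *For every $k\in\mathbb N$ there is a $\mathcal P$-axiomatizable, uniformly computable class that is sharply limit-refuting learnable from $\Pi_{k+1}$-$\mathcal P$-texts and not even weakly learnable from $\Pi_k$-$\mathcal P$-texts.*

*Moreover, there is a computable set $A$ such that $\{A\}$ is $\mathcal P$-axiomatizable and limit-refuting learnable from $\Pi_{k+1}$-$\mathcal P$-texts, but has no reliable learner, computable or not, from $\Pi_k$-$\mathcal P$-texts.*

*Proof.* Take $a=1$ and $p=k+1$ in Theorem 5.1. For the second assertion let $A=A_0$, which is axiomatized by $\chi'(\overline0)$ and learned by the learner above.

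A learner for $A_0$ from $\Pi_k$-$\mathcal P$-texts has a locking sequence [2], that is, an admissible $\tau$ on all of whose admissible extensions it outputs the same index for $A_0$. As in the proof of Theorem 5.1, $\tau$ extends to a text for some $A_i\subsetneq A_0$. On this text the learner converges to a wrong index, so it is not reliable. ∎

The cases $a=p=k+1$, then $(a,p)=(1,\infty)$, and finally $a=p=\infty$ give the three parts of the next corollary.

**Corollary 5.3.**

(a) *For every $k\in\mathbb N$, some countable $\mathcal P$-axiomatizable class is sharply limit-refuting learnable from $\Pi_{k+1}$-$\mathcal P$-texts but not weakly learnable from $\Pi_k$-$\mathcal A$-texts.*

(b) *Some $\mathcal P$-axiomatizable, uniformly computable class is not weakly learnable from texts of all true positive $\mathcal P$-sentences.*

(c) *Some countable $\mathcal P$-axiomatizable class is not weakly learnable from texts of all true positive $\mathcal A$-sentences.*

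**Remark 5.4.** Theorem 5.1 is optimal in the following respects.

(a) The condition $a\le p$ is necessary, since a $\Pi_p$-$\mathcal A$-text contains a $\Pi_p$-$\mathcal P$-text. Thus the theorem realizes all possible pairs of levels.

(b) For $2\le a<\infty$, the oracle $\emptyset^{(a-1)}$ cannot be lowered to $\emptyset^{(a-2)}$. The $\emptyset^{(a-2)}$-computable sets are reliably learnable from $\Pi_{a-1}$-$\mathcal A$-texts [14, Theorem 8.1].

(c) Two indices cannot be lowered to one. If $X\subsetneq Y$, every initial part of a text for $X$ extends to a text for $Y$. So a class learned with one index per text is an antichain. A countable antichain is weakly learnable from $\Pi_0$-texts, by conjecturing its first member that contains the elements seen so far.

(d) Refutation in the limit cannot be replaced by the irrevocable refutation of Mukouchi and Arikawa. By the extension property in (c), such a learner cannot refute a subset of a set it learns, and so has to learn all these subsets. As there are only countably many indices, it learns only finite sets, and those are learnable from $\Pi_0$-texts.
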